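\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\KL{\mathrm{KL}}
\def\erf{\mathrm{erf}}
\def\dx{\,\mathrm{d}x}
\def\bbR{\mathbb{R}}
\def\calX{\mathcal{X}}
\def\calE{\mathcal{E}}

\title{A short proof of guaranteed bounds on the Kullback-Leibler divergence of univariate mixtures using a single envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing two mixture models often calls for their Kullback-Leibler divergence, for which no general closed form is available.
Nielsen and Sun enclosed the divergence of univariate mixtures with $k$ and $k'$ components between closed-form bounds at distance $\log k+\log k'$.
We give a shorter, self-contained proof of this theorem.
It uses one envelope instead of two, replaces the appeal to computational geometry by a concavity argument and a merge sort, and needs no numerical integration.
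Two antiderivatives cover Gaussian, gamma, exponential and Rayleigh mixtures.
The gap is never larger than theirs, and their non-adaptive and adaptive bounds follow from the same identity.
\end{abstract}

\section{Introduction}

Finite mixtures are a standard way to describe multimodal data, and many tasks require a measure of how far apart two of them are.
Consider $m=\sum_{i=1}^k w_ip_i$ and $m'=\sum_{j=1}^{k'}w_j'p_j'$, where each set of weights is positive and sums to one, and the components are positive probability densities on a common interval $\calX$.
Their {\em Kullback-Leibler divergence}~\cite{CT} is
\[
\KL(m:m')=\int_\calX m(x)\log\frac{m(x)}{m'(x)}\dx\ \in[0,\infty].
\]
We write $H(w)=-\sum_i w_i\log w_i\le\log k$ for the entropy of the weights.

The logarithms of sums obstruct direct integration, even for Gaussian Mixture Models (GMMs), and Monte-Carlo sampling certifies nothing deterministically.
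Approximations and bounds assembled from pairs of components can be found in~\cite{HO,DTK} for the divergence and in~\cite{Huber,KT,Lee} for the entropy.
Nielsen and Sun~\cite{NS} obtained closed-form bounds whose gap is at most $\log k+\log k'$ {\em whatever the parameters}.
For GMMs, they build the formula in $O(k\log k+k'\log k')$ time, and an adaptive refinement in $O(k^2+k'^2)$ time.
Their proof replaces each mixture by the upper envelope of its weighted components, quotes the size and the construction of the two envelopes from computational geometry, and integrates four families one by one, two of them with a numerical integrator.
Their later work on total variation~\cite{NSTV} also takes envelopes of both mixtures.

In this note we prove their theorem in the following form.
Arithmetic operations, comparisons, and evaluations of the elementary and special functions in the formulas have unit cost.

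\begin{theorem}\label{thm}
The quantity $U=U(m:m')$ of Eq.~\eqref{eq:U} below satisfies
\begin{equation}\label{eq:main}
U-H(w)-\log k'\ \le\ \KL(m:m')\ \le\ U,
\end{equation}
so the gap is at most $\log k+\log k'$.
It has a closed form whenever the weighted components of $m'$ have finitely many crossing points, and these points and the integrals of single components in Eq.~\eqref{eq:sum} have closed forms.
For two Gaussian, exponential, Rayleigh or gamma mixtures (with one shape parameter per gamma mixture):
\begin{enumerate}
\item[(a)] a closed-form formula for $U$ is built in $O(k+k'\log k')$ time, and has $O(kk')$ terms;
\item[(b)] adaptive bounds, at least as tight as both~\eqref{eq:main} and those of~\cite[\S2.1]{NS}, are built and evaluated in $O(k^2+k'^2)$ time.
\end{enumerate}
\end{theorem}

Here, as in~\cite{NS}, the formula is a double sum over components and intervals, and to {\em build} it is to list the intervals with their dominating components.
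The quasi-linear time stated in~\cite{NS} accounts for this step only: the sums there have up to order $k(k+k')$ terms.
Their evaluation cannot be made quasi-linear in this model (Appendix~\ref{sec:lower}).

The ingredients are classical, and the simplification lies in how they are combined.
The use of an envelope and the adaptive remainder are due to~\cite{NS}.
Our starting identity is Tops\o e's compensation identity~\cite{Topsoe} with an envelope as reference density.
The estimate that removes the second envelope is the familiar bracket on the entropy of a mixture~\cite{Huber}, \cite[Eqs.~(1)--(2)]{KT}.
The count of $2n-1$ pieces is usually drawn from Davenport-Schinzel sequences~\cite{SA}; our argument is akin to the convexity of the weakest site's region in a weighted Voronoi diagram~\cite{AE}.
Merging envelopes goes back to Atallah~\cite{Atallah}.

Section~\ref{sec:alg} contains the whole proof of Theorem~\ref{thm}.
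Section~\ref{sec:ent} reads off bounds on the entropy and the cross-entropy, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} concludes.
The appendix serves only to settle the meaning of the running time, and is not used in the proof.

\section{A generic bounding algorithm with one envelope}\label{sec:alg}

Let $\calE=\max_j w_j'p_j'$ be the {\em upper envelope} of $m'$.
We compare each component of $m$ with it, and average:
\begin{equation}\label{eq:U}
\boxed{U(m:m')=\sum_{i=1}^k w_i\int_\calX p_i\log\frac{p_i}{\calE}\dx.}
\end{equation}
Take logarithms in $\frac{p_i}{\calE}=\frac{m}{m'}\cdot\frac{p_i}{m}\cdot\frac{m'}{\calE}$, integrate against $w_ip_i$, and sum over $i$:
\begin{equation}\label{eq:id}
U=\KL(m:m')+\underbrace{\sum_i w_i\,\KL(p_i:m)}_{J}+\underbrace{\int_\calX m\log\frac{m'}{\calE}\dx}_{R}.
\end{equation}
Since divergences are nonnegative and $p_i/m\le 1/w_i$, we have $0\le J\le H(w)$.
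Since $1\le m'/\calE\le k'$, we have $0\le R\le\log k'$.
Both terms are thus finite, so~\eqref{eq:id} is valid even when the divergence is infinite.
This proves~\eqref{eq:main}.

To calculate $U$, cut $\calX$ into intervals $I_1,\ldots,I_\ell$ such that a single weighted component of $m'$, with index $\delta(r)$, is the largest throughout $I_r$.
Cutting at all crossing points will always do. Then
\begin{equation}\label{eq:sum}
U=\sum_{i=1}^k\sum_{r=1}^{\ell}w_i\int_{I_r}p_i\log\frac{p_i}{w'_{\delta(r)}p'_{\delta(r)}}\dx,
\end{equation}
which is the generic closed form.

In our four families, $\log(w_j'p_j')=h+q_j$, where $h$ is a multiple of $\log x$ (possibly zero) independent of $j$, and $q_j$ is a polynomial of degree at most two.
So we may take for the $I_r$ the {\em pieces} of $\max_jq_j$ within $\calX$, that is, the maximal intervals on which it is a single polynomial.

\begin{lemma}\label{lem}
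The maximum of $n$ polynomials $q_1,\ldots,q_n$ of degree at most two has at most $2n-1$ pieces. They can be listed from left to right, with their polynomials, in $O(n\log n)$ time.
\end{lemma}

\begin{proof}
For $n\ge2$, let $q_n$ have the smallest coefficient of $x^2$.
Then $\min_{j<n}(q_n-q_j)$ is concave, so the set where it is positive is an interval, possibly empty.
Adding $q_n$ changes the maximum on that interval only, and therefore creates at most two breakpoints.
The count follows by induction.

To list the pieces, split the polynomials into two halves, treat each half recursively, and merge the two sorted lists of breakpoints.
On each of the resulting $O(n)$ intervals only two polynomials compete, and one equation of degree at most two decides where each is the larger.
Then join neighboring intervals that carry the same polynomial.
Each of the $O(\log n)$ levels of the recursion costs $O(n)$.
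\end{proof}

Thus formula~\eqref{eq:sum} is built in $O(k+k'\log k')$ time and has at most $k(2k'-1)$ terms.
For part~(a), it remains to write down the integrals, which we do in Section~\ref{sec:cases}.

\subsection{Tighter adaptive bounds}

On $I_r$, the ratio $m'/\calE$ is at most
\[
\rho_r=\sum_{j=1}^{k'}\exp\Big(\sup_{I_r}\,(q_j-q_{\delta(r)})\Big)\le k',
\qquad\text{so}\qquad
R\le T:=\sum_{r=1}^\ell(\log\rho_r)\int_{I_r}m\dx\le\log k'.
\]
Let $\calE_0,U_0,R_0,T_0$ be the same quantities for the pair $(m,m)$.
For that pair, Eq.~\eqref{eq:id} reads $U_0=J+R_0$, whence $U_0-T_0\le J\le U_0$.
Substituting in~\eqref{eq:id} gives
\begin{equation}\label{eq:adapt}
U-U_0-T\ \le\ \KL(m:m')\ \le\ U-\max\{0,\,U_0-T_0\}.
\end{equation}
Since $\calE_0\ge w_ip_i$, we have $U_0\le H(w)$, so~\eqref{eq:adapt} refines~\eqref{eq:main}.
Each supremum is found at an end of $I_r$ (possibly as a limit) or at the vertex of a parabola.
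Hence~\eqref{eq:adapt} involves $O(k^2+kk'+k'^2)=O(k^2+k'^2)$ suprema and integrals, each of constant cost.

The bounds of~\cite{NS} are centered at $\int m\log(\calE_0/\calE)\dx=U-U_0$.
Their adaptive interval is $[U-U_0-T,\ U-U_0+T_0]$, which contains~\eqref{eq:adapt}. This gives part~(b).
Replacing $T$ and $T_0$ by $\log k'$ and $\log k$ recovers their non-adaptive interval too.
Compared with the latter, \eqref{eq:main} gives up $H(w)-U_0$ at the lower end and gains $\log k-U_0$, which is at least as much, at the upper end.

\subsection{Case studies}\label{sec:cases}

We need an antiderivative of $p_i\log\frac{p_i}{w_j'p_j'}$.
(The masses in $T$ are differences of cumulative distribution functions, or CDFs.)

\subsubsection{The case of Gaussian mixtures}

Let $\phi$ and $\Phi$ be the standard normal density and CDF.
Put $x=\mu_i+\sigma_iy$, $d=(\mu_i-\mu_j')/\sigma_j'$ and $\kappa=\sigma_i/\sigma_j'$.
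Then $p_i\dx=\phi(y)\,\mathrm{d}y$, and the logarithm equals $\alpha+\beta y+\gamma y^2$ with
$\alpha=d^2/2-\log(w_j'\kappa)$, $\beta=d\kappa$ and $\gamma=(\kappa^2-1)/2$.
As $\phi'(y)=-y\phi(y)$, an antiderivative is
\begin{equation}\label{eq:gauss}
(\alpha+\gamma)\,\Phi(y)-(\beta+\gamma y)\,\phi(y).
\end{equation}

\subsubsection{The case of gamma, exponential and Rayleigh mixtures}

Let $p(x;s,\lambda)=x^{s-1}e^{-x/\lambda}/(\lambda^s\Gamma(s))$ on $(0,\infty)$.
Its CDF $P(x;s,\lambda)$ is a regularized incomplete gamma function.
If $m$ and $m'$ have shapes $s$ and $s'$, the logarithm equals
\[
(s-s')\log x+\alpha+\beta x,\qquad
\alpha=\log\frac{(\lambda_j')^{s'}\Gamma(s')}{w_j'\lambda_i^s\Gamma(s)},\qquad
\beta=\frac1{\lambda_j'}-\frac1{\lambda_i}.
\]
The first term does not depend on $j$, so we integrate it once over all of $\calX$.
This gives $(s-s')(\Gamma'(s)/\Gamma(s)+\log\lambda_i)$.
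Since $x\,p(x;s,\lambda)=s\lambda\,p(x;s+1,\lambda)$, the rest has antiderivative
\begin{equation}\label{eq:gamma}
\alpha\,P(x;s,\lambda_i)+\beta s\lambda_i\,P(x;s+1,\lambda_i).
\end{equation}
Exponential mixtures are the case $s=s'=1$, where~\eqref{eq:gamma} is elementary.
The substitution $y=x^2$ turns a Rayleigh density $x\sigma^{-2}e^{-x^2/(2\sigma^2)}$ into an exponential one with $\lambda=2\sigma^2$, and leaves all ratios of densities unchanged.
The proof of Theorem~\ref{thm} is complete.\qed

\section{Bounding the entropy and the cross-entropy of mixtures}\label{sec:ent}

Suppose that the component entropies $H(p_i)=-\int p_i\log p_i\dx$ are finite, and let $\bar H=\sum_iw_iH(p_i)$.
In our four families they have textbook closed forms~\cite{CT}.
The definitions of $J$, $U$ and $R$ give
\[
H(m)=\bar H+J,\qquad H_\times(m:m'):=-\int_\calX m\log m'\dx=\bar H+U-R.
\]
The other two guarantees of~\cite{NS}, with gaps at most $\log k$ and $\log k'$, follow at once:
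\[
\bar H\le H(m)\le\bar H+H(w),\qquad
\bar H+U-\log k'\le H_\times(m:m')\le\bar H+U.
\]
The first is the classical bracket mentioned in the introduction.
Adaptive versions come from $U_0-T_0\le J\le U_0$ and $R\le T$.

\section{An example}\label{sec:ex}

Take $m=\phi$ and $m'(x)=\frac12\phi(x-\nu)+\frac12\phi(x+\nu)$ with $\nu\ge0$.
The envelope is $\frac12\phi(|x|-\nu)$, and $J=0$. Therefore
\[
U=\frac{\nu^2}{2}-\nu\sqrt{\frac2\pi}+\log2,\qquad
U-\KL(m:m')=\int_\bbR\phi(x)\log\big(1+e^{-2\nu|x|}\big)\dx.
\]
The lower bound $U-\log2$ is attained at $\nu=0$, and the error of the upper bound tends to zero as $\nu\to\infty$.

\section{Concluding remarks and perspectives}\label{sec:concl}

The two halves of the gap $\log k+\log k'$ have different origins.
The first bounds the information $J$ that a sample of $m$ carries about its component, and requires no geometry.
Only the second comes from an envelope.
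Identity~\eqref{eq:id} holds in any dimension, so a multivariate version needs only a way to integrate one component over the cells of that envelope.

\appendix

\section{Evaluating guaranteed bounds on GMMs takes quadratic time}\label{sec:lower}

One might read the quasi-linear time of~\cite{NS} as including the numerical evaluation of the bounds.
We show that no algorithm achieves this in the unit-cost model, so that nothing was lost in the wording of Theorem~\ref{thm}(a).

For fixed $k$ and $k'$, an algorithm running in time $N$ is a {\em computation tree} of depth at most $N$ (cf.~\cite{GV}).
Each node either branches on a sign, or applies one of $+,-,\times,\div,\sqrt{\cdot},\exp,\log,\erf$ to inputs, real constants or earlier results.
Divisors must be nonzero, and arguments of $\sqrt{\cdot}$ and $\log$ positive.

\begin{proposition}
Suppose that such a tree returns $\KL(m:m')$ up to an additive error depending only on $k$ and $k'$, for all univariate GMMs with $k$ and $k'$ components.
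Then $2N\ge kk'-2k-k'-1$.
\end{proposition}

We use one outside fact.
Call a set or function {\em definable} if it is first-order definable, with real parameters, in $(\bbR,+,\times,<,\exp,\erf)$.
By Wilkie's theorem on Pfaffian functions~\cite{Wilkie}, this structure is o-minimal: definable subsets of $\bbR$ are finite unions of points and intervals.
Cell decomposition~\cite[Ch.~3]{vdD} then gives:
\begin{quote}
$(\ast)$ If $B$ is an open box and $B\times(0,\tau)$ is partitioned into finitely many definable sets, one of them contains $B'\times(0,\tau')$ for some open box $B'\subset B$ and $\tau'>0$.
\end{quote}
Indeed, over an open cell in $B$, the cell just above height zero has a positive continuous upper boundary.

\begin{proof}
Assume instead that $k(k'-1)>k+k'+1+2N$.
Give both mixtures equal weights.
Let $m$ have means $\mu_i$ and unit variances, and let $m'$ have means $\nu_1<\cdots<\nu_{k'}$ and common standard deviation $t$.
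Put
\[
z=(\mu,\nu),\qquad Q(x)=\min_j(x-\nu_j)^2,\qquad F(z)=\int_\bbR mQ\dx.
\]
By~\eqref{eq:gauss}, $F$ is analytic and definable.
By~\eqref{eq:main}, $\KL(m:m')=F(z)/(2t^2)+\log t+O(1)$.
So if $f(z,t)$ is $2t^2$ times the output of the tree, then $f(z,t)\to F(z)$ as $t\to0$.
We compare the two functions through the $k(k'-1)$ operators
$D_{ij}=\partial_{\mu_i}\partial_{\nu_j}\partial_{\nu_{j+1}}$, where $i\le k$ and $j<k'$.

\medskip\noindent{\em The $D_{ij}f$ satisfy a polynomial relation.}
By $(\ast)$, all inputs in some $B\times(0,\tau)$ follow the same path, and there $f$ is analytic and definable.
Consider the field of functions generated over $\bbR$ by the $k+k'+1$ variables, the results along this path, and $e^{-u^2}$ for each computed $\erf(u)$.
By the chain rule and induction along the path, it is closed under partial derivatives.
It has at most $k+k'+1+2N$ generators, so any $k(k'-1)$ of its elements are algebraically dependent.
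Hence $\Pi\big((D_{ij}f)_{i,j}\big)=0$ for some nonzero polynomial $\Pi$ with constant real coefficients.

\medskip\noindent{\em The relation passes to the limit.}
Call an analytic definable function $g$ on $B\times(0,\tau)$ {\em negligible} if $\lim_{t\to0}g(z,t)=0$ for all $z$ outside a meager subset of $B$.
We claim that its derivative $\partial g$ in a coordinate direction $e$ of $z$ is then negligible too.
Fix $\epsilon>0$.
By $(\ast)$, every open box in $B$ contains a box $B'$ such that one of
\[
\partial g>\epsilon,\qquad \partial g<-\epsilon,\qquad |\partial g|\le\epsilon
\]
holds throughout some $B'\times(0,\tau')$.
By Baire's theorem, $B'$ contains two points $z$ and $z+\eta e$, with $\eta>0$, at both of which $g\to0$.
The first two cases would force $|g(z+\eta e,t)-g(z,t)|>\epsilon\eta$ for all small $t$, so the third holds.
Thus $\limsup_{t\to0}|\partial g|\le\epsilon$ on a dense open subset of $B$, and taking $\epsilon=1,\frac12,\frac13,\ldots$ proves the claim.
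Applied three times to $f-F$, it shows that all $D_{ij}f$ converge to $D_{ij}F$ on a common dense set.
By continuity, $\Pi\big((D_{ij}F)_{i,j}\big)=0$ on $B$.

\medskip\noindent{\em The $D_{ij}F$ satisfy no such relation.}
Let $a_j=(\nu_j+\nu_{j+1})/2$ and $d_j=\nu_{j+1}-\nu_j$. Telescoping gives
\[
Q(x)=(x-\nu_1)^2-2\sum_{j<k'}d_j\max\{x-a_j,0\}.
\]
Only the $j$-th term of the sum involves both $\nu_j$ and $\nu_{j+1}$.
So $\partial_{\nu_j}\partial_{\nu_{j+1}}F=-\frac12d_j\,m(a_j)$, and
\[
D_{ij}F=-\frac{d_j}{2k}\,(a_j-\mu_i)\,\phi(a_j-\mu_i).
\]
These expressions are analytic on all of $\bbR^{k+k'}$, so the relation between them holds everywhere.
In it, the monomial with exponents $n=(n_{ij})$ becomes a nonzero homogeneous polynomial in $z$ times $e^{-S_n(z)/2}$, where $S_n=\sum_{i,j}n_{ij}(a_j-\mu_i)^2$.
The quadratic forms $S_n$ are distinct, because the $a_j$ and $\mu_i$ are independent linear forms and $a_j\mu_i$ has coefficient $-2n_{ij}$.
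Choose $z_0$ at which the finitely many forms that occur take distinct values and none of the polynomial factors vanishes.
Far along the ray through $z_0$, the term with the smallest $S_n(z_0)$ dominates all the others.
The sum is then nonzero, a contradiction.
\end{proof}

The proof uses arbitrarily small variances. It does not rule out faster methods for parameters in a fixed bounded range.

\end{document}
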